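# A Short Proof of Linear Convergence for the Greedy Direction Method of Multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Greedy Direction Method of Multiplier (GDMM) solves the LP relaxation of MAP inference while updating only a few states of each factor. Its main guarantee, due to Huang et al., is an $O(\log(1/\epsilon))$ iteration bound. Existing arguments for this bound combine a dual error bound with the pyramidal-width theory of Frank-Wolfe methods, and their dual part has been disputed. In this paper we give a short proof whose only polyhedral input is that polyhedral cones are finitely generated. It covers the whole range of step sizes in the original theorem and needs just one primal pass per dual update. The same argument gives linear convergence, with a different constant, for the variant designed for many factors.

## 1 Introduction

Linear programming relaxations are a standard route to MAP inference in graphical models. When the state spaces are large, even one sweep over the variables of the relaxation is expensive. GDMM [1] avoids such sweeps: it adds one greedily chosen state to each active set, improves an Augmented Lagrangian on these sets, and updates the multipliers. The main theorem of [1], its Theorem 1, says that the sum of the primal and dual gaps decreases linearly.

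The analysis is much heavier than the algorithm. It imports a dual error bound from the theory of ADMM [2] and the geometric strong convexity theorem for Frank-Wolfe methods [3], which in turn relies on error bounds of Hoffman type [6, 7]. How much of this is needed for a linear objective on a product of simplices?

We show that both imports can be removed. First, the dual error bound is replaced by a four-line observation: a face that almost satisfies the consistency constraints contains a point that satisfies them exactly. Second, the Frank-Wolfe theory is replaced by a comparison with one point, which lies a fraction $4\eta/\rho$ of the way to the nearest primal minimizer. This comparison pays exactly for the error made in the dual update. We also prove that the convexity constant in the theorem can be chosen independently of the multiplier, so that the range of step sizes is nonempty.

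## 2 Related Work

The analyses of GDMM and its relatives track the sum of a primal and a dual gap, following Hong and Luo [2]. So do we, and inequality (12) below condenses the bookkeeping of [1, 2].

The main obstacle is to bound the dual gap by the squared dual gradient. Lemma 4 of [1] asserts such a bound for every multiplier, citing [2]. Gidel, Pedregosa and Lacoste-Julien [4] observed that the cited result does not apply. In the work closest to ours, they developed a growth theorem for the dual function under a Slater condition and combined it with [3] to analyze an away-step variant. Garber, Livney and Sabach [5, Appendix A] later questioned the positivity of the constant in that growth theorem. Their own method has an $O(1/t)$ ergodic rate. Both [4] and [5] treat more general objectives than we do.

Our tools have classical origins. The finiteness behind Lemma 1 is what makes the exact method of multipliers terminate on linear programs [8, 9]. For a fixed multiplier, Lemma 2 is a known quadratic growth bound [6], and a related bound uniform in the multiplier is stated in [2, Lemma 2.3]. We prove it by sign-compatible decomposition, a standard route to proximity results [11, 12]. Moving mass onto the greedy vertex, as in Lemma 3, is an idea of Garber and Hazan [10], used with an Augmented Lagrangian in [5]. Lemma 4 uses an easy upper bound on the pyramidal width of a product, a quantity studied in [13]. Our contribution is to combine these ideas into a short and complete proof for GDMM.

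## 3 Algorithm

We recall the relaxation (Sec. 3.1) and the two algorithms of [1] (Sec. 3.2 and 3.3).

### 3.1 The Augmented Lagrangian

Consider a factor graph with variables $\mathcal V$ and factors $\mathcal F\neq\emptyset$, and write $\partial(\cdot)$ for neighborhoods. Variable $i$ has $n_i\ge2$ states. Factor $f$ has at least two variables and $n_f=\prod_{i\in\partial(f)}n_i$ states. Let $k_{\max}=\max_i|\partial(i)|$.

Each *block* $b\in\mathcal V\cup\mathcal F$ carries a vector in the probability simplex $\mathcal M_b\subset\mathbb R^{n_b}$, written $x_i$ for a variable and $y_f$ for a factor. Put $z=(x,y)$ and $\mathcal M=\prod_b\mathcal M_b$. The relaxation maximizes $\langle\theta,z\rangle$ over $\mathcal M$ subject to $Mz=0$. Here $Mz$ lists the vectors $M_{if}y_f-x_i$ for $i\in\partial(f)$, and $M_{if}y_f$ is the marginal of $y_f$ on $i$. For $\rho>0$, let

$$\mathcal L(z,\mu)=-\langle\theta,z\rangle+\langle\mu,Mz\rangle+\frac\rho2\|Mz\|^2 .$$

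Gradients are taken in $z$. Since $\mathcal L$ is quadratic,

$$\mathcal L(z+u,\mu)=\mathcal L(z,\mu)+\langle\nabla\mathcal L(z,\mu),u\rangle+\frac\rho2\|Mu\|^2. \tag{1}$$

Split $u=u_x+u_y$ into its variable and factor parts, and let $M_f$ consist of the columns of $M$ that belong to $f$. No row of $M$ involves two variables or two factors, so

$$\|Mu_x\|^2=\sum_i|\partial(i)|\,\|u_i\|^2,\qquad \|Mu_y\|^2=\sum_f\|M_fu_f\|^2. \tag{2}$$

Both algorithms compute $z^{t+1}$ from $z^t$ with $\mu^t$ fixed, and then set

$$\mu^{t+1}=\mu^t+\eta Mz^{t+1}. \tag{3}$$

### 3.2 GDMM for Large Factor Domains

Each block has an active set $\mathcal A_b$ containing the support of $z_b$. To *enlarge* $\mathcal A_b$ is to add an inactive coordinate with the smallest current partial derivative, if an inactive coordinate exists. This is the Frank-Wolfe choice of [1, eq. (30)].

> **Algorithm 1.** In each iteration, make $S\ge1$ passes of the following form and then apply (3).
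>
> 1. Enlarge every $\mathcal A_f$. Let $y^+$ minimize $\langle\nabla_y\mathcal L,y'-y\rangle+\frac q2\|y'-y\|^2$ over those $y'\in\prod_f\mathcal M_f$ supported on the active sets.
> 2. At $(x,y^+)$, enlarge every $\mathcal A_i$. Let $x^+$ minimize $\mathcal L$, with $y^+$ fixed, over those $x'\in\prod_i\mathcal M_i$ supported on the active sets.
> 3. Move to $z^+=(x^+,y^+)$ and delete its zero coordinates from the active sets.

The start $z^0=0$ used in [1] is allowed, because the first pass ends in $\mathcal M$ and our analysis begins at $z^1$.

Let $Q=\rho\|M\|^2$. Let $Q_{\mathcal A}$ be the maximum over $f$ of $\rho$ times the squared norm of $M_f$ restricted to the enlarged active set. In each pass we allow any $q\in[Q_{\mathcal A},Q]$.

This covers the fixed choice $q=Q$. It also covers the line search of [1] with Armijo parameter $\sigma\le\frac12$, which accepts its first trial $q=Q_{\mathcal A}$. Indeed, $e=y^+-y$ satisfies $\langle\nabla_y\mathcal L,e\rangle\le-q\|e\|^2$, so by (1) and (2) the pass changes $\mathcal L$ by at most $\frac12\langle\nabla_y\mathcal L,e\rangle$. If another line search returns values of $q$ above $Q$, everything below holds with $Q$ replaced by an upper bound on them.

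### 3.3 GDMM for Many Factors

We take the second algorithm in the formulation of Sec. 3.1, which is the one used for its analysis in [1, Sec. 4]. Put $Q_i=1$ and $Q_f=\rho\|M_f\|^2$. The *score* of block $b$ is

$$\max_{w:\ z_b+w\in\mathcal M_b}\ -\langle\nabla_b\mathcal L,w\rangle-\frac{Q_b}2\|w\|^2. \tag{4}$$

> **Algorithm 2.** Start in $\mathcal M$. In each iteration, do the following and then apply (3).
>
> 1. Activate a variable of highest score, and every factor whose variables are all active. Minimize $\mathcal L$ over the active variable blocks.
> 2. At the new point, activate a factor of highest score. Move every active factor block by its maximizer in (4).

## 4 Convergence Analysis

Let $d(\mu)=\min_{z\in\mathcal M}\mathcal L(z,\mu)$ and $d^*=\sup_\mu d(\mu)$. The supremum is finite, since any labeling gives a point with $Mz=0$. The gaps are

$$\Delta_p^t=\mathcal L(z^{t+1},\mu^t)-d(\mu^t),\qquad \Delta_d^t=d^*-d(\mu^t),\qquad \Delta^t=\Delta_p^t+\Delta_d^t .$$

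Given $(z,\mu)$, let $\bar z$ be the minimizer of $\mathcal L(\cdot,\mu)$ on $\mathcal M$ nearest to $z$. As in [1] and [3, Lemma 9], a *generalized strong convexity constant* is a number $m>0$ such that

$$2\langle\nabla\mathcal L(z,\mu),z-\bar z\rangle-\big(\mathcal L(z,\mu)-d(\mu)\big)\ge2m\|z-\bar z\|^2. \tag{5}$$

We allow any $m$ for which (5) holds at the pairs $(z^t,\mu^t)$, $t\ge1$. Lemma 2 supplies one that works for all $z\in\mathcal M$ and all $\mu$. Following [1], set $m_{\mathcal M}=m\,\mathrm{PWidth}(\mathcal M)^2$, where PWidth is the pyramidal width [3].

Finally, let $\delta$ be the minimum of $\|Mz\|$ over the union of those faces of $\mathcal M$ that contain no solution of $Mz=0$. This union is compact, so $\delta>0$. The number $\delta$ depends only on the graph and the state spaces.

**Theorem 1 (Convergence of Algorithm 1).** *Suppose that*

$$0<\eta\le\frac{\rho}{4(1+|\mathcal F|Q/m_{\mathcal M})}.$$

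*Then for every $t\ge1$,*

$$\Delta^{t-1}-\Delta^t\ \ge\ \eta\,\min\Big\{\frac2\rho\Delta^t,\ \delta^2\Big\}, \tag{6}$$

*and $\Delta^t\le(1-\eta/\tau_0)^t\Delta^0$, where $\tau_0=\rho+\Delta^0/\delta^2$. In particular, with $\tau=\tau_0\log_2(2\max\{1,\Delta^0\})$ and $0<\epsilon\le\frac12$,*

$$\Delta_p^t+\Delta_d^t\le\epsilon\qquad\text{for all }\ t\ge\max\Big\{2\Big(1+\frac{|\mathcal F|Q}{m_{\mathcal M}}\Big),\frac\tau\eta\Big\}\log\frac1\epsilon. \tag{7}$$

This is Theorem 1 of [1], with the role of the initial gap made explicit in two places where it cannot be omitted.

- In [1], $\tau$ is described by the requirement $d^*-d(\mu)\le\tau\|M\bar z\|^2$ for all $\mu$. No such constant exists. The right side is bounded, while the left side diverges along $\mu=-sMz$, $s\to\infty$, for any $z\in\mathcal M$ with $Mz\ne0$. Our $\tau$ satisfies the requirement at every $\mu^t$, by Lemma 1 and $\Delta_d^t\le\Delta^0$.
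- At $\epsilon=1$, (7) would say that $\Delta^0\le1$, which fails after rescaling $\theta,\rho,\eta$. When $\Delta^0\le1$, we obtain (7) for all $\epsilon\in(0,1]$.

For the companion result, put $B=|\mathcal V|+|\mathcal F|$, $Q_{\max}=\max_fQ_f$, $\bar Q=\max\{1,Q_{\max}\}$, $\omega=\max\{1,\rho k_{\max}\}$ and $\|u\|_{2,1}=\sum_b\|u_b\|$. Let $\nu>0$ satisfy $\langle\nabla\mathcal L(z,\mu),z-\bar z\rangle\ge\nu\|z-\bar z\|_{2,1}^2$ along the iterates. One may take $\nu=2m/B$, with $m$ from Lemma 2.

**Theorem 2 (Convergence of Algorithm 2).** *Suppose that*

$$0<m_1\le\frac{Q_{\max}}\omega\min\Big\{\frac1{4B},\frac\nu{6\bar Q}\Big\},\qquad 0<\eta\le\frac{\rho}{4(1+Q_{\max}/m_1)}.$$

*Then the conclusions of Theorem 1 hold for Algorithm 2, with $Q_{\max}/m_1$ in place of $|\mathcal F|Q/m_{\mathcal M}$.*

In [1, Theorem 2], $m_1$ is expressed through an unspecified Hoffman constant. We recover that statement when this constant is taken large enough, and make no claim for its smallest value. The derivation in [1] uses an equality between single-block and joint progress, its eq. (36), that can fail near the boundary. If two blocks can each move only a small distance $s$ at unit slope, one block gains about $s$ and the pair gains about $2s$.

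Section 6 derives both theorems from a few lemmas, which are proved in Section 7.

## 5 Conclusions and Future Work

Linear convergence of GDMM follows from the single inequality (6). This inequality also shows that $\delta$ has only a transient effect: all but at most $\Delta^0/(\eta\delta^2)$ iterations divide the gap by at least $1+2\eta/\rho$. Our constants $m$ and $\delta$ come from finiteness arguments, and it would be useful to estimate them for specific families of factor graphs.

## 6 Proof Roadmap

Theorem 1 rests on three lemmas. The first two concern the problem and the third concerns the algorithm.

**Lemma 1 (Dual Gap).** *If $\bar z$ minimizes $\mathcal L(\cdot,\mu)$ on $\mathcal M$ and $\|M\bar z\|<\delta$, then $d^*-d(\mu)\le\frac\rho2\|M\bar z\|^2$.*

**Lemma 2 (Uniform Growth).** *There is $m>0$ such that $\mathcal L(z,\mu)-d(\mu)\ge2m\|z-\bar z\|^2$ for all $z\in\mathcal M$ and all $\mu$. By convexity, this $m$ satisfies (5).*

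Define

$$c_b=\max_{0<k<n_b}\frac{k(n_b-k)}{n_b}\quad(k\text{ an integer}),\qquad N=1+\max_bc_b,\qquad K=N\max\Big\{5\rho k_{\max},\frac43Q\Big\}.$$

**Lemma 3 (Progress of Algorithm 1).** *A pass from $z\in\mathcal M$ to $z^+$ satisfies, for every $v\in\mathcal M$,*

$$\mathcal L(z^+,\mu)\le\mathcal L(z,\mu)+\langle\nabla\mathcal L(z,\mu),v-z\rangle+\frac K2\|v-z\|^2. \tag{8}$$

*In particular, a pass never increases $\mathcal L$.*

The next lemma serves only to express the step size in the notation of [1]. Without it, the proof below gives (6) whenever $\eta\le\rho\min\{\frac14,\frac m{3K}\}$.

**Lemma 4 (Comparison of Constants).** $K\cdot\mathrm{PWidth}(\mathcal M)^2\le\frac43|\mathcal F|Q$.

For Theorem 2, Lemmas 3 and 4 are replaced by the following.

**Lemma 5 (Progress of Algorithm 2).** *If steps 1 and 2 of Algorithm 2 lead from $z\in\mathcal M$ to $z^+$, then for every $v\in\mathcal M$ and $0<\beta\le\frac1{2B}$,*

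$$2\omega\big(\mathcal L(z,\mu)-\mathcal L(z^+,\mu)\big)\ge\beta\langle\nabla\mathcal L(z,\mu),z-v\rangle-\frac32\beta^2\bar Q\|v-z\|_{2,1}^2. \tag{9}$$

**Proof of Theorem 1.** Fix $t\ge1$. Let $z=z^t$, let $\bar z$ be the nearest minimizer of $\mathcal L(\cdot,\mu^t)$, and put

$$r=Mz,\qquad\bar r=M\bar z,\qquad h=\mathcal L(z,\mu^t)-d(\mu^t),\qquad a=\langle\nabla\mathcal L(z,\mu^t),z-\bar z\rangle .$$

Expansion (1) at $z$ gives

$$a=h+\frac\rho2\|r-\bar r\|^2. \tag{10}$$

Expansion (1) at the minimizer $\bar z$ gives $h\ge\frac\rho2\|r-\bar r\|^2$. Thus $h\ge a/2$, and (5) yields $a\ge\frac43m\|z-\bar z\|^2$.

*Primal step.* Let $\beta=4\eta/\rho$. By hypothesis $\beta\le\min\{1,m_{\mathcal M}/(|\mathcal F|Q)\}$, so $\beta K\le\frac43m$ by Lemma 4. Apply Lemma 3 to the first pass with $v=z+\beta(\bar z-z)$. Later passes do not increase $\mathcal L$, so

$$\Delta_p^t\le h-\beta a+\frac{\beta^2K}2\|z-\bar z\|^2\le h-\frac{2\eta}\rho a. \tag{11}$$

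*Dual step.* Since $\mu^{t-1}=\mu^t-\eta r$ and $d(\mu^{t-1})\le\mathcal L(\bar z,\mu^{t-1})$,

$$\begin{aligned}\Delta^{t-1}&\ge d^*+\mathcal L(z,\mu^{t-1})-2\mathcal L(\bar z,\mu^{t-1})\\&=\Delta_d^t+h-\eta\|r\|^2+2\eta\langle r,\bar r\rangle\\&=\Delta_d^t+h-\eta\|r-\bar r\|^2+\eta\|\bar r\|^2 .\end{aligned} \tag{12}$$

*Combination.* By (10) and (11), $h-\eta\|r-\bar r\|^2\ge\Delta_p^t+\frac{2\eta}\rho h$ and $h\ge\Delta_p^t$. Therefore

$$\Delta^{t-1}-\Delta^t\ge\frac{2\eta}\rho\Delta_p^t+\eta\|\bar r\|^2 .$$

If $\|\bar r\|\ge\delta$, the right side is at least $\eta\delta^2$. Otherwise it is at least $\frac{2\eta}\rho\Delta^t$, by Lemma 1. This proves (6).

In particular $\Delta^t\le\Delta^0$. Since $\tau_0-\eta\ge\max\{\rho/2,\Delta^0/\delta^2\}$, the minimum in (6) is at least $\Delta^t/(\tau_0-\eta)$. Rearranging gives $\Delta^t\le(1-\eta/\tau_0)\Delta^{t-1}$. For $t\ge\frac\tau\eta\log\frac1\epsilon$ and $\epsilon\le\frac12$, it follows that $\Delta^t\le\epsilon^{\tau/\tau_0}\Delta^0\le\epsilon$. □

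**Proof of Theorem 2.** Keep the notation above. Apply Lemma 5 with $v=\bar z$ and $\beta=8\omega\eta/\rho$, which is at most $\min\{\frac1{2B},\frac\nu{3\bar Q}\}$. It gives $2\omega(h-\Delta_p^t)\ge\beta a/2$, that is, $\Delta_p^t\le h-\frac{2\eta}\rho a$. This is the conclusion of (11), and the rest of the proof is unchanged. □

## 7 Proof of Lemmas

**Proof of Lemma 1.** By the definition of $\delta$, the face with $\bar z$ in its relative interior contains a point $v$ with $Mv=0$. One can move from $\bar z$ in both directions $\pm(v-\bar z)$ within $\mathcal M$, so $\langle\nabla\mathcal L(\bar z,\mu),v-\bar z\rangle=0$. By (1), $\mathcal L(v,\mu)=d(\mu)+\frac\rho2\|M\bar z\|^2$. The function $\mathcal L(v,\cdot)$ is constant and bounds $d$ from above, so this value is at least $d^*$. □

**Proof of Lemma 2.** Let $T$ be the space of vectors whose blocks each sum to zero. For $u\in T$, let $C(u)$ be the set of $w\in T$ such that every nonzero coordinate of $(w,Mw)$ has the same sign as the corresponding coordinate of $(u,Mu)$. These sets are polyhedral cones, and there are finitely many of them. Choose a finite set $W$ of unit vectors that contains generators for each. Let $D$ be the diameter of $\mathcal M$, and let $\gamma$ be the smallest positive number among

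$$\frac\rho2\|Mw\|^2\quad\text{and}\quad\frac{|\langle\theta,w\rangle|}D,\qquad w\in W .$$

Neither $W$ nor $\gamma$ depends on $\mu$.

Now fix $z$ and $\mu$. Put $u=z-\bar z$, $\bar g=\nabla\mathcal L(\bar z,\mu)$ and

$$\varphi(w)=\mathcal L(\bar z+w,\mu)-d(\mu)=\langle\bar g,w\rangle+\frac\rho2\|Mw\|^2 .$$

Write $u=\sum_jw_j$ with at most $|W|$ terms, where each $w_j\in C(u)$ is a positive multiple of an element of $W$. Every coordinate of $w_j$ lies between zero and the corresponding coordinate of $u$. Hence $\bar z+w_j$ belongs to $\mathcal M$ and is strictly closer to $z$ than $\bar z$ is. The first fact gives $\langle\bar g,w_j\rangle\ge0$ and $\|w_j\|\le D$. The second gives $\varphi(w_j)>0$.

If $Mw_j\ne0$, then $\varphi(w_j)\ge\frac\rho2\|Mw_j\|^2\ge\gamma\|w_j\|^2$. If $Mw_j=0$, then $\varphi(w_j)=-\langle\theta,w_j\rangle$. This is positive, and so at least $\gamma D\|w_j\|\ge\gamma\|w_j\|^2$. Finally, $\langle Mw_j,Mw_l\rangle\ge0$ for all $j,l$ by the sign condition. Thus

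$$\varphi(u)\ge\sum_j\varphi(w_j)\ge\gamma\sum_j\|w_j\|^2\ge\frac\gamma{|W|}\|u\|^2 .$$

Take $m=\gamma/(2|W|)$. □

**Proof of Lemma 3.** We omit $\mu$, put $g=\nabla\mathcal L(z)$, and let $\mathcal A_b$ denote the active sets before the pass.

*A sparse competitor.* In each block with inactive coordinates, let $j_b$ be one with the smallest entry of $g$. For a factor, take the one chosen in step 1. Move all the mass that $v_b$ has outside $\mathcal A_b$ onto $j_b$, and call the resulting point $z+u$. We claim that

$$\langle g,u\rangle\le\langle g,v-z\rangle,\qquad\|u\|^2\le N\|v-z\|^2. \tag{13}$$

The first inequality follows from the choice of $j_b$. For the second, suppose that $v_b$ has mass $s$ on the $k\ge1$ inactive coordinates. Then $v_b-z_b$ sums to $s$ on these and to $-s$ on the others. By Cauchy-Schwarz,

$$\|v_b-z_b\|^2\ge\frac{s^2}k+\frac{s^2}{n_b-k}\ge\frac{s^2}{c_b}.$$

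Hence $\|u_b\|^2\le\|v_b-z_b\|^2+s^2\le N\|v_b-z_b\|^2$.

*The factor step.* Let $e=(0,y^+-y)$, and put $E=\sqrt q\|e\|$, $Y=\sqrt q\|u_y\|$ and $X=\sqrt\rho\|Mu_x\|$. The displacement $u_y$ is admissible in step 1, so optimality gives $\langle g+qe,u_y-e\rangle\ge0$. Thus $\langle g,e\rangle\le\langle g,u_y\rangle+EY-E^2$. Also $\sqrt\rho\|Me\|\le E$, by (2) and $q\ge Q_{\mathcal A}$.

*The variable step.* By (2), there are vectors $p_i$ such that

$$\mathcal L(x',y^+)=\text{const}+\sum_i\Big(\langle p_i,x_i'\rangle+\frac{\rho|\partial(i)|}2\|x'_i\|^2\Big).$$

Since $x_i$ vanishes outside $\mathcal A_i$, step 2 adds an inactive coordinate with the smallest entry of $p_i$. Move the mass that $x_i+u_i$ has at $j_i$ to that coordinate. This preserves the norm, does not increase the linear term, and produces a point admissible in step 2. Hence $\mathcal L(z^+)\le\mathcal L(z+u_x+e)$.

Combining the two steps with (1), and using $2XY\le3X^2+\frac13Y^2$ in the last line,

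$$\begin{aligned}\mathcal L(z^+)-\mathcal L(z)-\langle g,u\rangle&\le EY-E^2+\tfrac12(E+X)^2\\&=\tfrac12\big(X^2+(X+Y)^2-(X+Y-E)^2\big)\\&\le\tfrac12\big(5X^2+\tfrac43Y^2\big).\end{aligned}$$

Since $X^2\le\rho k_{\max}\|u_x\|^2$ and $Y^2\le Q\|u_y\|^2$, the right side is at most $\frac K{2N}\|u\|^2$. Now (13) gives (8). □

**Proof of Lemma 4.** For the all-ones vector on a factor block,

$$\frac{\|M_f\mathbf 1\|^2}{\|\mathbf 1\|^2}=\sum_{i\in\partial(f)}\frac{n_f}{n_i}\ge4 .$$

So $Q\ge4\rho$. As $k_{\max}\le|\mathcal F|$, we get $K\le\frac43N|\mathcal F|Q$. It remains to show that $N\cdot\mathrm{PWidth}(\mathcal M)^2\le1$.

The pyramidal width is defined as a minimum [3, eqs. (8), (9)], and we need only one of its terms. If $U$ is a set of vertices and $\xi\ne0$ is a feasible direction at the barycenter of $U$, the definition gives

$$\mathrm{PWidth}(\mathcal M)\le\max_{s\in\mathcal M,\ v\in U}\frac{\langle\xi,s-v\rangle}{\|\xi\|}.$$

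In each block mark a set $J_b$ of $\lfloor n_b/2\rfloor$ coordinates, and put $\xi_b=\frac{|J_b|}{n_b}\mathbf 1-\mathbf 1_{J_b}$. Then $\xi_b$ sums to zero and $\|\xi_b\|^2=c_b$. Let $U$ consist of the vertices that use exactly one marked coordinate in total. Its barycenter has all coordinates positive, so $\xi$ is feasible there.

At a vertex, $\langle\xi,\cdot\rangle$ is a constant minus the number of marked coordinates used. The maximum above is therefore $1/\|\xi\|$. There are at least three blocks and each has $c_b\ge\frac12$, so $\|\xi\|^2=\sum_bc_b\ge N$. □

**Proof of Lemma 5.** Omit $\mu$, and put $g=\nabla\mathcal L(z)$ and $u=v-z$. Let $G_x,G_y\ge0$ be the decreases of $\mathcal L$ in steps 1 and 2, and let $e$ be the displacement in step 1. We may assume $u\ne0$.

Step 1 could have moved the selected variable by $1/\omega$ times its maximizer in (4). So, by (1) and (2), every variable has score at most $\omega G_x$ at $z$. By the same two identities, every factor has score at most $G_y$ at $z+e$, where the gradient is $g+\rho M^TMe$.

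The weights $\pi_b=\frac1{2B}+\frac{\|u_b\|}{2\|u\|_{2,1}}$ sum to one and are at least $\beta$. Hence $w=\beta u_b/\pi_b$ is admissible in (4). Multiply the resulting inequalities by $\pi_b$ and add them. Since $\sum_b\|u_b\|^2/\pi_b\le2\|u\|_{2,1}^2$, this gives

$$\omega G_x+G_y\ge-\beta\langle g,u\rangle-\beta\rho\langle Me,Mu_y\rangle-\beta^2\bar Q\|u\|_{2,1}^2 .$$

Step 1 minimizes exactly over a convex set containing $z$, so (1) at $z+e$ gives $G_x\ge\frac\rho2\|Me\|^2$. Consequently,

$$\beta\rho\langle Me,Mu_y\rangle\le\frac\rho2\|Me\|^2+\frac{\beta^2\rho}2\|Mu_y\|^2\le G_x+\frac{\beta^2\bar Q}2\|u\|_{2,1}^2 .$$

Since $(\omega+1)G_x+G_y\le2\omega(G_x+G_y)$, inequality (9) follows. □
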